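\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\avg}{\frac1N\sum_{k=1}^N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Condition for the Efficiency of the Simplified Refined Instrumental Variable Method for Continuous-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) delivers an asymptotically efficient estimate. The known efficiency theorem assumes that the iterations converge to a consistent limit. We replace this hypothesis by a condition on the spectral radius $\rho$ of an explicit matrix. The setting is a stable single-input single-output system of known order with i.i.d.\ output noise, a persistently exciting zero- or first-order hold input, poles that do not alias onto each other, and a non-singular limiting normal matrix. If $\rho<1$, iterations started in a fixed neighbourhood of the true parameter are efficient. If $\rho>1$, almost every start leaves that neighbourhood. For relative degree zero, and for relative degree one with a zero-order hold input, we prove that $\rho=\max_i|1-1/H_y(\lambda_i)|$, where the $\lambda_i$ are the poles and $H_y$ is the transfer function of the hold applied to the output. For these models and the usual holds, sampling at twice the Nyquist rate of the poles guarantees $\rho<1$, and no smaller factor does. Finally, for every relative degree and under the Nyquist condition, a modified algorithm is shown to be efficient after two iterations from almost every stable initial filter in the Nyquist band.
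\end{abstract}

\section{Introduction}

Continuous-time (CT) models are usually estimated from samples, so a direct identification method has to decide what the signals do between the sampling instants. The SRIVC method \cite{Young1980} interpolates the input and the output with a hold, filters them with the current model denominator, and solves an instrumental variable (IV) problem to obtain the next model. These steps are repeated until the estimates settle.

Pan, Welsh, Gonz\'alez and Rojas \cite{PanEff} derived the asymptotic Cram\'er-Rao lower bound (CRLB) for the output error structure, and proved that the converging point of SRIVC attains it. Their theorem assumes that every iterate is stable and coprime, that the iterations converge, and that the limit is consistent. They also showed that the converging point does not depend on the hold used for the output. This leaves open whether the algorithm reaches that point, and after how many iterations.

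The available convergence results do not settle these questions. Local convergence in one iteration is asserted in \cite{Liu2011} and in the original version of \cite[Theorem~1]{PanCons}, by arguments that neglect the interpolation error of the output. Later work controls this error through sufficient norm conditions \cite{PanCorr,PanCL}. That the output hold affects the speed of convergence is reported as an empirical observation in \cite{PanCons}. For relative degree zero or one, Gonz\'alez et al.\ \cite{Gonzalez2023} proved that the CT and discrete-time (DT) refined IV methods share their converging points, and they adapted the DT method to other relative degrees. The recent DT analysis of Vau and Bourl\`es \cite{Vau2026} is again conditional on convergence.

The objective of this paper is to remove the hypotheses on the iterates from the efficiency theorem. We consider stable systems of known order, i.i.d.\ noise, persistently exciting held inputs, and poles that do not alias onto each other. The results are the following.
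\begin{itemize}
\item If the limiting normal matrix is non-singular, a spectral radius $\rho$ decides whether SRIVC, started near the true parameter, is efficient. Only the boundary case $\rho=1$ is left open. For $0<\rho<1$ and $N$ samples, the number of iterations needed from almost every such start is $\log N/(2\log(1/\rho))$ to leading order (Theorem~\ref{thm:main}).
\item For models of relative degree zero, or of relative degree one with a zero-order hold (ZOH) input, $\rho<1$ if and only if $\Re H_y(\lambda_i)>1/2$ at every pole $\lambda_i$, where $H_y$ is the transfer function of the output hold (Theorem~\ref{thm:closed}). The input spectrum, the zeros and the noise level play no role. With a ZOH or a first-order hold (FOH) on the output, the condition fails for some systems that meet the Nyquist condition, and SRIVC then fails to be consistent from almost every start. For sufficiently fast sampling, it is efficient from almost every start in any given compact set (Theorem~\ref{thm:global}).
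\item For second order systems without zeros, there is a ZOH input sequence for which $\rho>1$ at all sufficiently small sampling periods (Proposition~\ref{prop:two}).
\item Under the Nyquist condition, and for every relative degree, a modified algorithm is efficient after two iterations from almost every stable initial filter in the Nyquist band (Theorem~\ref{thm:two}).
\end{itemize}
The main new ingredient is an exact description of how the output hold acts on the iteration. The last result also uses the classical principle of refining a $\sqrt N$-consistent estimate \cite[Section~5.7]{Vaart}, which underlies the multistep DT estimators of \cite{Stoica1983,Mu2026}. An efficient indirect CT estimator that starts from a DT prediction error estimate is given in \cite{Gonzalez2018}.

Section~\ref{sec:pre} introduces the model, the algorithm and the notion of efficiency. The theorems are stated and proved in Section~\ref{sec:results} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes, and four supporting lemmas are proved in the Appendix.

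\section{Preliminaries}\label{sec:pre}

This section fixes the model and the discretisation of the filters, and writes SRIVC as a fixed point iteration.

\subsection{System and Model Definitions}

For $n\ge1$ and $0\le m\le n$, the model is $B(p)/A(p)$, where $p$ denotes differentiation and
\[
A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m .
\]
The parameter vector is $\theta=(a,b)$. Let $\cA$ be the set of $a\in\mathbb R^n$ for which $A$ has degree $n$ and all its zeros in the open left half-plane, and let $\Theta=\cA\times\mathbb R^{m+1}$. The set $\cA$ is open. It is also connected, since the zeros can be moved linearly to $-1$. The system is $G^*=B^*/A^*$, with parameter $\theta^*$ and poles $\lambda_1,\dots,\lambda_n$. The sampling period is $T$.

A \emph{hold} is a probability measure $h$ on $(-T,T)$, and its transfer function is $H(s)=\int e^{-s\tau}h(d\tau)$. Let $F$ be a proper rational function whose strictly proper part has impulse response $f$, with $f(t)=0$ for $t<0$ and $f(0)=f(0+)/2$. The DT equivalent of $F$ is
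\begin{equation}\label{eq:D}
(\D_hF)(z)=F(\infty)+T\sum_{k\ge0}z^{-k}\int f(kT-\tau)\,h(d\tau).
\end{equation}
The uniform density on $(0,T)$ gives the ZOH, and the triangular density on $(-T,T)$ gives the FOH. Their transfer functions
\[
H_{\rm ZOH}(s)=\frac{1-e^{-sT}}{sT},\qquad H_{\rm FOH}(s)=\left(\frac{\sinh(sT/2)}{sT/2}\right)^2
\]
have no zeros in the open left half-plane. We call the point mass at zero the \emph{impulse hold}. It has $H\equiv1$ and evaluates the convolution by the trapezoidal rule. We write $\D_u,H_u$ for the input hold and $\D_y,H_y$ for the hold that the algorithm applies to the output.

All sequences are zero for $k\le0$, and all filters start from rest. The measurements are
\[
y_k=(\D_uG^*)u_k+v_k,\qquad v_k=e_k+w_k,\qquad k=1,\dots,N .
\]
Here $e$ is the noise, and $w$ is an absolutely summable deterministic sequence that accounts for the initial state of the system.

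\subsection{The SRIVC Estimator}

The instrument, the regressor and the filtered output are
\begin{align*}
\psi_k(\theta)&=\Big(\D_u\Big[-\tfrac{p^nB}{A^2},\dots,-\tfrac{pB}{A^2},\ \tfrac{p^m}{A},\dots,\tfrac1A\Big]^\top\Big)u_k,\\
\varphi_k(\theta)&=\Big[-\big(\D_y\tfrac{p^n}{A}\big)y_k,\dots,-\big(\D_y\tfrac pA\big)y_k,\ \big(\D_u\tfrac{p^m}{A}\big)u_k,\dots,\big(\D_u\tfrac1A\big)u_k\Big]^\top,
\end{align*}
and $y^f_k(\theta)=(\D_y\frac1A)y_k$. As prescribed in \cite{PanEff}, each entry of the instrument is discretised as a single filter. Thus $\psi_k=-\nabla\varepsilon_k$, where $\varepsilon_k(\theta)=y_k-(\D_u\frac BA)u_k$. For any second parameter $\theta'$,
\begin{equation}\label{eq:res}
y^f_k(\theta)-\varphi_k^\top(\theta)\theta'=\big(\D_y\tfrac{A'}{A}\big)y_k-\big(\D_u\tfrac{B'}{A}\big)u_k,
\end{equation}
which equals $\varepsilon_k(\theta)$ when $\theta'=\theta$. The SRIVC iteration is $\theta_{j+1}=\Phi_N(\theta_j)$, where
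\begin{equation}\label{eq:Phi}
\Phi_N(\theta)=R_N^{-1}\avg\psi_ky^f_k=\theta+R_N^{-1}g_N,\qquad
R_N=\avg\psi_k\varphi_k^\top,\qquad g_N=\avg\psi_k\varepsilon_k .
\end{equation}

We identify a parameter increment $\delta$ with a pair of polynomials $(\delta A,\delta B)$, where $\delta A(0)=0$. If $A$ and $B$ are coprime, then
\begin{equation}\label{eq:syl}
(\delta A,\delta B)\mapsto A\,\delta B-B\,\delta A
\end{equation}
is a bijection onto the polynomials of degree at most $n+m$. Indeed, the dimensions agree, and on the kernel $A$ divides $\delta A$, which forces $\delta A=0$. Hence $\psi_k$ is a non-singular linear transformation of
\[
\zeta_k(a)=\big(\D_u[p^{n+m}/A^2,\dots,1/A^2]^\top\big)u_k,
\]
and
\begin{equation}\label{eq:Z}
\Phi_N(\theta)=Z_N^{-1}\avg\zeta_ky^f_k,\qquad Z_N(a)=\avg\zeta_k\varphi_k^\top .
\end{equation}
In particular, $\Phi_N$ depends only on $a$. We take \eqref{eq:Z} as its definition when $A$ and $B$ have a common factor. If an iterate has poles in the right half-plane, the algorithm may either stop or reflect them in the imaginary axis. The results hold for both conventions.

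\subsection{Cram\'er-Rao Lower Bound}

For Gaussian noise of variance $\sigma^2$, the asymptotic CRLB derived in \cite{PanEff} is
\[
P_{CR}=\sigma^2\Gamma^{-1},\qquad \Gamma=\lim_{N\to\infty}\avg\psi_k(\theta^*)\psi_k^\top(\theta^*).
\]
We call an estimator $\hat\theta^N$ \emph{efficient} if it is defined with probability tending to one and
\[
\sqrt N(\hat\theta^N-\theta^*)\xrightarrow{\ dist.\ }\mathcal N(0,P_{CR}).
\]
This is the conclusion of the efficiency theorem in \cite{PanEff}. We keep the same term for non-Gaussian noise, where it refers to the Gaussian bound.

\subsection{Asymptotic Notation}

We abbreviate ``with probability tending to one as $N\to\infty$'' by w.h.p. The terms \emph{null} and \emph{almost every} refer to Lebesgue measure on the parameters. The letter $C$ denotes non-random constants that do not depend on $N$ or $j$, and $\partial$ denotes the Jacobian.

\section{Theoretical Results}\label{sec:results}

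We first characterise when the iterates are efficient and then evaluate the condition. After that we turn to distant initial values. The following assumptions concern only the system and the experiment.

\begin{assumption}\label{A1}
$\theta^*\in\Theta$, and $A^*$ and $B^*$ are coprime.
\end{assumption}
\begin{assumption}\label{A2}
The input hold is a known ZOH or FOH. The sequence $u$ is deterministic, the limits $\lim_N\avg u_ku_{k-l}=\int e^{i\omega l}\nu(d\omega)$ exist for all $l\ge0$, and the spectral measure $\nu$ has at least $2n+1$ support points on the unit circle.
\end{assumption}
\begin{assumption}\label{A3}
The $e_k$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{A4}
$A^*$ is \emph{alias-free}, which means that distinct zeros $\lambda$ have distinct images $e^{\lambda T}$.
\end{assumption}

A persistently exciting stationary ergodic input that is independent of the noise is covered by conditioning on it. Let $\cA_T$ be the set of $a\in\cA$ whose zeros lie in the Nyquist band $|\Im s|<\pi/T$. Assumption~\ref{A4} is weaker than the \emph{Nyquist condition} $a^*\in\cA_T$ used in \cite{PanCons}. Repeated poles are allowed throughout.

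\subsection{Asymptotic Distribution of the SRIVC Iterates}

By Lemma~\ref{lem:avg} (see Appendix), $R_N$, $Z_N$ and $g_N$ converge in probability, together with their derivatives and uniformly on compact subsets of $\Theta$, to real analytic functions $R$, $Z$ and $g$. Let $\Phi$ be the corresponding limit of $\Phi_N$. By Lemma~\ref{lem:root}, $\Gamma$ is positive definite, w.h.p.\ $g_N$ has a unique zero $\bar\theta^N$ in a fixed ball around $\theta^*$, and $\bar\theta^N$ is efficient. It remains to find out whether the algorithm computes this zero.

Suppose that $R(\theta^*)$ is non-singular. Since $g(\theta^*)=0$ and $\partial g(\theta^*)=-\Gamma$,
\[
J:=\partial\Phi(\theta^*)=I-R(\theta^*)^{-1}\Gamma .
\]
The last $m+1$ columns of $J$ vanish because $\Phi$ depends only on $a$. Let $J_a$ be the upper left $n\times n$ block, and let $\rho$ be the common spectral radius of $J$ and $J_a$. For $\rho<1$, put
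\[
c^*=\frac{1}{2\log(1/\rho)},\qquad\text{with }c^*=0\text{ if }\rho=0 .
\]

\begin{thm}[Efficiency of the SRIVC iterates]\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A4} hold, let the output hold be arbitrary, and suppose that $R(\theta^*)$ is non-singular and $\rho\ne1$. There is an open neighbourhood $U$ of $\theta^*$, independent of $N$, with the following properties.
\begin{enumerate}
\item Let $\rho<1$. Then w.h.p.\ the iterates from every $\theta_0\in U$ are defined, stable and coprime, and they converge to the efficient estimate $\bar\theta^N$. If $j_N\ge c\log N$ with $c>c^*$, then $\sqrt N\sup_{\theta_0\in U}\|\theta_{j_N}-\bar\theta^N\|\to0$ in probability, so $\theta_{j_N}$ is efficient.
\item Let $0<\rho<1$ and $j_N\le c\log N$ with $c<c^*$. Then for almost every $\theta_0\in U$, $\sqrt N\|\theta_{j_N}-\theta^*\|\to\infty$ in probability.
\item Let $\rho>1$. Then w.h.p.\ the iterates leave $U$ for almost every $\theta_0\in U$. If $J_a$ is also non-singular, then for almost every $\theta_0$ in the whole of $\Theta$, the probability that the iterates converge to a point of $U$ tends to zero.
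\end{enumerate}
\end{thm}

Statement~1 is uniform in $\theta_0$, so it covers any consistent initial estimate. The proofs of Statements~2 and~3 use the invariant cone argument of stable manifold theory \cite{Shub}, and null sets are pulled back as in \cite{Lee2019}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho>0$, split the parameter space into $J$-invariant subspaces $E_1\oplus E_2$, where $E_1$ belongs to the eigenvalues of modulus $\rho$ and $J$ has spectral radius $\rho_2<\rho$ on $E_2$. If $\rho=0$, take $E_1=\{0\}$ and $\rho_2=0$. For each $\eta>0$, rescaling a real Jordan basis gives a norm $|\delta|=\max(|\delta_1|,|\delta_2|)$ with
\[
(\rho-\eta)|\delta_1|\le|J\delta_1|\le(\rho+\eta)|\delta_1|,\qquad |J\delta_2|\le(\rho_2+\eta)|\delta_2| .
\]
Let $U_\eta$ be an open ball in this norm, centred at $\theta^*$ and contained in the ball of Lemma~\ref{lem:root}. Take it so small that on its closure the model is coprime, $R$ is non-singular, $\Phi$ has values in $\Theta$, and $|\partial\Phi-J|\le\eta/2$. Then w.h.p.\ $\bar\theta^N\in U_\eta$, $\Phi_N(U_\eta)\subset\Theta$ and $|\partial\Phi_N-J|\le\eta$ on $U_\eta$.

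Let $\delta$ be the difference of two points of $U_\eta$, and let $\delta^+$ be the difference of their images under $\Phi$, or under $\Phi_N$. Then $|\delta^+-J\delta|\le\eta|\delta|$, so
\begin{equation}\label{eq:upper}
|\delta^+|\le(\rho+2\eta)|\delta|,\qquad |\delta_2^+|\le(\rho_2+2\eta)|\delta| .
\end{equation}
Fix $\eta$ such that $2\eta<|1-\rho|$ and, if $\rho>0$, $\rho_2+2\eta<\rho-2\eta$. Set $U=U_\eta$. For $\rho>0$, the open cone $\mathcal C=\{\delta:|\delta_1|>|\delta_2|\}$ satisfies
\begin{equation}\label{eq:cone}
\delta\in\mathcal C\quad\Longrightarrow\quad|\delta_1^+|\ge(\rho-2\eta)|\delta|\ \text{ and }\ \delta^+\in\mathcal C .
\end{equation}

\emph{Statement 1.} By \eqref{eq:upper}, $\Phi$ and $\Phi_N$ are contractions on $U$ with factor $\rho+2\eta<1$. Since $\Phi_N(\theta^*)\to\Phi(\theta^*)=\theta^*$ in probability, both map $U$ into itself w.h.p. All orbits of $\Phi_N$ in $U$ therefore converge geometrically to its fixed point $\bar\theta^N$.

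For any $\eta'\in(0,\eta)$, these orbits lie in $U_{\eta'}$ after a non-random number of steps, w.h.p. Applying \eqref{eq:upper} there gives $\|\theta_j-\bar\theta^N\|\le C(\rho+2\eta')^j$ for all $j$ and all $\theta_0\in U$. The claim follows by choosing $\eta'$ such that $c\log(1/(\rho+2\eta'))>1/2$.

\emph{Statement 2.} Let $S$ be the Borel set of $\theta_0\in U$ for which $\Phi^j(\theta_0)-\theta^*$ never belongs to $\mathcal C$. On $S$, the second inequality in \eqref{eq:upper} gives $|\Phi^j(\theta_0)-\theta^*|\le C(\rho_2+2\eta)^j$. If two distinct points of $S$ differed by an element of $E_1$, then by \eqref{eq:cone} the distance between their orbits would be at least a positive multiple of $(\rho-2\eta)^j$, a contradiction. So $S$ meets each translate of $E_1$ at most once, and it is null by Fubini's theorem.

Fix $\theta_0\in U\setminus S$ and $j_0$ with $\Phi^{j_0}(\theta_0)-\theta^*\in\mathcal C$. Then $\Phi^j(\theta_0)\ne\theta^*$ for $j\le j_0$. For each fixed $j$, the difference $\delta^{(j)}=\theta_j-\bar\theta^N$ converges in probability to $\Phi^j(\theta_0)-\theta^*$. Hence, w.h.p., $\delta^{(j)}$ is bounded away from zero for $j\le j_0$, and by \eqref{eq:cone} it lies in $\mathcal C$ for all $j\ge j_0$.

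Choose $0<r<r'<\rho$ with $c\log(1/r)<1/2$, and a norm $|\cdot|'$ on $E_1$ with $|J\delta_1|'\ge r'|\delta_1|'$. On $\mathcal C$ we have $|\delta|\le C|\delta_1|'$. After a non-random number of steps, the orbit stays in a ball on which $\partial\Phi_N-J$ is w.h.p.\ so small that $|\delta_1^{(j+1)}|'\ge r|\delta_1^{(j)}|'$. The finitely many steps in between are covered by \eqref{eq:cone}. Thus, w.h.p., $\|\delta^{(j)}\|\ge r^j/C$ for all $j$, and
\[
\sqrt N\|\delta^{(j_N)}\|\ge N^{1/2-c\log(1/r)}/C\to\infty .
\]
Since $\sqrt N(\bar\theta^N-\theta^*)=O_p(1)$, the statement follows.

\emph{Statement 3.} Let $S_N$ be the Borel set of points whose $\Phi_N$-orbit remains in $U$. As $\rho-2\eta>1$ and $U$ is bounded, \eqref{eq:cone} shows that $S_N$ meets each translate of $E_1$ at most once. So $S_N$ is null w.h.p. Because $\Phi_N$ depends only on $a$, every non-empty section $\{b:(a,b)\in S_N\}$ is a full section of $U$, and hence is open. The projection $S_N'$ of $S_N$ onto the $a$-coordinates is therefore null too.

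Suppose that $J_a$ is non-singular. By \eqref{eq:Z}, the $a$-component of $\Phi_N$ is a quotient of real analytic functions on $\cA$, and w.h.p.\ its Jacobian at $a^*$ is non-singular. By Lemma~\ref{lem:null}, preimages of null sets under one step of the algorithm are null. An orbit that converges to a point of $U$ eventually lies in $S_N$. Its initial denominator thus belongs to one of the countably many iterated preimages of $S_N'$, whose union is null.

All of this holds on an event that does not depend on $\theta_0$ and whose probability tends to one. By Fubini's theorem, for almost every $\theta_0$ and every $N$, convergence to a point of $U$ has probability zero within that event.
\end{proof}

\subsection{The Role of the Output Hold}

We say that the model has a \emph{full numerator} if $m=n$, or if $m=n-1$ and the input hold is a ZOH. In this case $J_a$ can be computed exactly.

\begin{thm}[Closed-form efficiency condition]\label{thm:closed}
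Let Assumptions~\ref{A1}--\ref{A4} hold for a model with a full numerator, and let the output hold be arbitrary. Then $R(\theta^*)$ is non-singular if and only if $H_y(\lambda_i)\ne0$ for all $i$. In that case $J_a$ is similar to $I-H_y(\mathbf A)^{-1}$, where $\mathbf A$ is the companion matrix of $A^*$. Consequently
\begin{equation}\label{eq:rho}
\rho=\max_i\Big|1-\frac1{H_y(\lambda_i)}\Big| ,
\end{equation}
so that $\rho<1$ if and only if $\min_i\Re H_y(\lambda_i)>\frac12$, and $\rho>1$ if and only if $\min_i\Re H_y(\lambda_i)<\frac12$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Write $A,B$ for $A^*,B^*$. For an increment $\delta=(\delta A,\delta B)$, we have $\psi_k^\top\delta=L_\psi(\delta)u_k$, and the noise-free part of $\varphi_k^\top\delta$ is $L_\varphi(\delta)u_k$, where
\begin{equation}\label{eq:L}
L_\psi(\delta)=\D_u\frac{\delta B}{A}-\D_u\Big(\frac{\delta A}{A}\frac BA\Big),\qquad
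L_\varphi(\delta)=\D_u\frac{\delta B}{A}-\Big(\D_y\frac{\delta A}{A}\Big)\Big(\D_u\frac BA\Big).
\end{equation}
Put $A_\dt(z)=\prod_i(z-e^{\lambda_iT})$, and let $\mathcal W$ be the space of real rational functions $Q/A_\dt^2$ with $\deg Q\le n+m$. These are all the proper functions with this denominator if $m=n$, and all the strictly proper ones if $m=n-1$. By Lemma~\ref{lem:disc}(i), both maps in \eqref{eq:L} take values in $\mathcal W$.

By \eqref{eq:syl} and Lemma~\ref{lem:disc}(iii), $L_\psi$ is injective, and hence a bijection onto $\mathcal W$. There is therefore a matrix $M$, independent of the input sequence, with $L_\varphi(\delta)=L_\psi(M\delta)$. It follows that
\[
R(\theta^*)=\Gamma M,\qquad\text{and}\qquad J=I-M^{-1}\ \text{ if $M$ is non-singular.}
\]
If $\delta A=0$, then $M\delta=\delta$. So $M$ is block triangular, with an $n\times n$ block $M_a$ and an identity block on its diagonal.

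To find $M_a$, let $M\delta=(\delta A',\delta B')$, and let $\lambda$ be a zero of $A$ of multiplicity $l$. By Lemma~\ref{lem:disc}(ii), as $s\to\lambda$,
\begin{align*}
L_\psi(M\delta)(e^{sT})&=-H_u(s)\frac{\delta A'(s)B(s)}{A(s)^2}+O(|s-\lambda|^{-l}),\\
L_\varphi(\delta)(e^{sT})&=-H_y(s)H_u(s)\frac{\delta A(s)B(s)}{A(s)^2}+O(|s-\lambda|^{-l}).
\end{align*}
The left-hand sides are equal, and $H_u(\lambda)B(\lambda)\ne0$. Thus $\delta A'-H_y\,\delta A$ vanishes to order at least $l$ at $\lambda$. In other words,
\[
\delta A'\equiv H_y\,\delta A\pmod A .
\]
Since $A(0)=1$, reduction modulo $A$ identifies the increments $\delta A$ with $\mathbb R[s]/(A)$. Multiplication by $s$ on this space has matrix $\mathbf A$, so $M_a$ is similar to $H_y(\mathbf A)$, whose eigenvalues are the $H_y(\lambda_i)$. The last assertion follows from $|H-1|^2-|H|^2=1-2\Re H$.
\end{proof}

\begin{cor}[Sharp sampling rule]\label{cor:rule}
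Let Assumptions~\ref{A1}--\ref{A4} hold for a model with a full numerator.
\begin{enumerate}
\item For a ZOH or FOH on the output, $R(\theta^*)$ is non-singular. Under the Nyquist condition $J_a$ is non-singular as well, and in particular $\rho>0$.
\item For either of these holds, $\rho<1$ whenever $\max_i|\Im\lambda_i|\le\pi/(2T)$.
\item For either of these holds and every $\omega\in(\pi/2,\pi)$, there is an $x_0$ such that $\rho>1$ for every system with a pole $(-x+i\omega)/T$, $x>x_0$.
\item For the impulse hold on the output, $R(\theta^*)$ is non-singular and $\rho=0$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
For $\lambda T=-x+i\omega$ with $x>0$,
\begin{align*}
H_{\rm ZOH}(\lambda)&=\int_0^1e^{x\tau}(\cos\omega\tau-i\sin\omega\tau)\,d\tau,\\
H_{\rm FOH}(\lambda)&=2\int_0^1(1-\tau)(\cosh x\tau\cos\omega\tau-i\sinh x\tau\sin\omega\tau)\,d\tau .
\end{align*}
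Both values are non-zero, as noted in Section~\ref{sec:pre}. They are non-real for $0<|\omega|<\pi$ and exceed one for $\omega=0$, which proves Statement~1. For $|\omega|\le\pi/2$, the bound $\cos\omega\tau\ge\cos(\pi\tau/2)\ge0$ shows that their real parts are at least $2/\pi$ and $8/\pi^2$, respectively. This proves Statement~2. As $x\to\infty$, both $xe^{-x}H_{\rm ZOH}(\lambda)$ and $x^2e^{-x}H_{\rm FOH}(\lambda)$ tend to $e^{-i\omega}$, whose real part is negative in Statement~3. Statement~4 is the case $H_y\equiv1$.
\end{proof}

\begin{rem}
Consider a second order system in Statement~3, with Gaussian noise. It satisfies the assumptions that \cite{PanEff,PanCons} place on the system, including the Nyquist condition. Nevertheless, by Statement~3 of Theorem~\ref{thm:main}, SRIVC has no consistent converging point from almost any start. The convergence hypothesis of \cite{PanEff} therefore cannot simply be deleted. The output hold does not move the fixed point, but it determines whether the fixed point attracts.
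\end{rem}

The full numerator is essential for a rule that involves only the poles. The next result shows that, without it, even the impulse hold can fail under arbitrarily fast sampling.

\begin{prop}[Relative degree two]\label{prop:two}
Let $n=2$ and $m=0$, with a ZOH on the input and a ZOH, FOH or impulse hold on the output. For every $\bar\rho>1$ there is an input sequence satisfying Assumption~\ref{A2} with the following property. For every system satisfying Assumption~\ref{A1} and all sufficiently small $T$, the matrix $R(\theta^*)$ is non-singular and $\rho>\bar\rho$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take $u_k=\cos\eta k+\cos2\eta k+\beta(-1)^k$ with $\eta>0$ small and $\beta>0$. Its spectral measure has mass $1/4$ at each of $\pm\eta,\pm2\eta$, and mass $\beta^2$ at $\pi$. Measure time in units of $T$, so that $A^*$ becomes a multiple of
\[
\hat A=p^2+(a_2^*T/a_1^*)p+T^2/a_1^* .
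\]
Both expressions in \eqref{eq:L} vanish at $(\delta A,\delta B)=(A^*,B^*)$, so the constraint $\delta A(0)=0$ may be replaced by $\deg\delta A\le1$. After a common change of basis, which preserves $\det(R^{-1}\Gamma)$, the instrument and noise-free regressor filters are
\[
\big[\D_u\tfrac1{\hat A},\ \D_u\tfrac p{\hat A^2},\ \D_u\tfrac1{\hat A^2}\big]^\top
\quad\text{and}\quad
\big(\D_u\tfrac1{\hat A}\big)\big[1,\ \D_y\tfrac p{\hat A},\ \D_y\tfrac1{\hat A}\big]^\top .
\]
By \eqref{eq:ss} in the Appendix, as $T\to0$ they converge at each $z\ne1$ to
\[
\Psi=[\D_up^{-2},\D_up^{-3},\D_up^{-4}]^\top,\qquad
\Upsilon=(\D_up^{-2})[1,\D_yp^{-1},\D_yp^{-2}]^\top .
\]

Let $\Gamma_0$ and $R_0$ be the contributions of the four low frequencies to $\int\Psi\bar\Psi^\top d\nu$ and $\int\Psi\bar\Upsilon^\top d\nu$. Lemma~\ref{lem:disc}(ii) gives $(\D_hp^{-l})(e^s)=s^{-l}(1+O(s))$. After multiplication by $\operatorname{diag}(\eta^2,\eta^3,\eta^4)$, both $\Psi(e^{i\eta\xi})$ and $\Upsilon(e^{i\eta\xi})$ therefore tend to $[(i\xi)^{-2},(i\xi)^{-3},(i\xi)^{-4}]^\top$ as $\eta\to0$. For $\xi=\pm1,\pm2$, these vectors span $\mathbb C^3$. We can thus fix $\eta$ such that $\Gamma_0$ is positive definite and $R_0$ is non-singular.

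The ZOH equivalents of the double and triple integrators are
\[
\D_up^{-2}=\frac{z+1}{2(z-1)^2},\qquad \D_up^{-3}=\frac{z^2+4z+1}{6(z-1)^3},
\]
so $\Upsilon(-1)=0$ while $\Psi(-1)\ne0$. As $T\to0$, the transformed normal matrix tends to $R_0$, and
\[
\det(I-J)\to\frac{\det\Gamma_0}{\det R_0}\Big(1+\beta^2\Psi(-1)^\top\Gamma_0^{-1}\Psi(-1)\Big).
\]
Choose $\beta$ such that this limit exceeds $(1+\bar\rho)^3$ in modulus. The result follows from $|\det(I-J)|\le(1+\rho)^3$.
\end{proof}

\subsection{Efficiency from Distant Initial Values}

With a full numerator, the limit map can also be found away from $\theta^*$. Let the output hold be a ZOH or FOH, and write $\D_uG^*=B^*_\dt/A^*_\dt$. Here, as in Lemma~\ref{lem:disc}, $A_\dt$ is the monic polynomial whose zeros are $e^{\mu T}$ for the zeros $\mu$ of $A$. For $a\in\cA_T$, that lemma provides unique polynomials $A^\circ$ and $B^\circ$, of degrees at most $n$ and $m$, such that
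\begin{equation}\label{eq:circ}
\D_y\frac{A^\circ}{A}=\alpha\frac{A^*_\dt}{A_\dt},\qquad
\D_u\frac{B^\circ}{A}=\alpha\frac{B^*_\dt}{A_\dt},\qquad
\alpha=\frac{A_\dt(1)}{A^*_\dt(1)} .
\end{equation}
Both holds reproduce constant signals and hence preserve static gains, so $A^\circ(0)=1$. Thus \eqref{eq:circ} defines a parameter $\theta^\circ(a)=(a^\circ(a),b^\circ(a))$. Note that $a^\circ$ depends on neither the input nor $B^*$.

Below, $\Xi_N=O_p(N^{-1/2})$ is the random variable of Lemma~\ref{lem:avg}, which bounds the effect of $v$ on the sample averages. We say that a statement holds \emph{for small $\Xi_N$} if there are constants $N_0$ and $c_0>0$ such that it holds whenever $N\ge N_0$ and $\Xi_N\le c_0$. Such a statement holds w.h.p.

\begin{lem}[One iteration]\label{lem:one}
Let Assumptions~\ref{A1}--\ref{A3} and the Nyquist condition hold, with a full numerator and a ZOH or FOH on the output. Then $Z(a)$ is non-singular for almost every $a\in\cA_T$. Wherever it is non-singular in $\cA_T$, $\Phi(\theta)=\theta^\circ(a)$, and $\|\Phi_N(\theta)-\theta^\circ(a)\|\le C\Xi_N$ for small $\Xi_N$.
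\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
The first claim is the usual genericity argument for IV methods \cite{Soderstrom1983,PanCons}: $\det Z$ is analytic on the connected set $\cA$, and it is non-zero at $a^*$ by Corollary~\ref{cor:rule}. Next, \eqref{eq:res} and \eqref{eq:circ} give $y^f_k-\varphi_k^\top\theta^\circ=\alpha(A^*_\dt/A_\dt)v_k$. Hence
\[
\Phi_N(\theta)-\theta^\circ=\alpha Z_N^{-1}\avg\zeta_k\,\frac{A^*_\dt}{A_\dt}v_k,
\]
and Lemma~\ref{lem:avg} completes the proof.
\end{proof}

\begin{thm}[Efficiency from almost every start under fast sampling]\label{thm:global}
Fix $a^*\in\cA$ and a compact set $\mathcal K\subset\cA$. There is a $T_0>0$, depending only on $a^*$ and $\mathcal K$, with the following property. Let $T<T_0$, and let Assumptions~\ref{A1}--\ref{A3} hold with a full numerator and a ZOH or FOH on the output. Then $\rho<1$, and for almost every initial denominator in $\mathcal K$ the SRIVC iterates are w.h.p.\ stable and converge to $\bar\theta^N$. For these initial values, $\theta_{j_N}$ is efficient whenever $j_N\ge c\log N$ with $c>c^*$.
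\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Enlarge $\mathcal K$ so that it contains a closed ball $\mathcal B\subset\cA$ centred at $a^*$. Choose a bounded complex neighbourhood $\mathcal O$ of $\mathcal K$ on which $a_1$ stays away from zero. Choose $r$ such that the zeros $\mu_i$ of $A$ lie in $|s|<r/2$ for all $a\in\mathcal O$. We take $T<\pi/r$, so that $\mathcal K\subset\cA_T$ and Statements~1 and~2 of Corollary~\ref{cor:rule} apply.

With $\chi(t)=(e^t-1)/t$, define
\[
W_A(s)=\frac{A_\dt(e^{sT})}{A_\dt(1)A(s)}=\prod_{i=1}^n\frac{\chi((s-\mu_i)T)}{\chi(-\mu_iT)},\qquad
K(s)=\frac{W_{A^*}(s)}{H_y(s)W_A(s)} .
\]
The product is symmetric in the $\mu_i$, so it is holomorphic in $a$. For small $T$, the function $K$ is holomorphic and equals $1+O(T)$, uniformly for $|s|\le r$ and $a\in\mathcal O$.

By \eqref{eq:circ} and Lemma~\ref{lem:disc}(ii), $H_y(A^\circ-A^*K)/A$ is analytic at the zeros of $A$. Also $A^\circ(0)=1=A^*(0)K(0)$. So $A^\circ$ is the Hermite interpolant of $A^*K$ at the $n+1$ zeros of $\Omega(s)=sA(s)$. Since $A^*$ is its own interpolant, Hermite's integral formula gives
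\[
A^\circ(s)-A^*(s)=\frac1{2\pi i}\oint_{|t|=r}A^*(t)\big(K(t)-1\big)\frac{\Omega(t)-\Omega(s)}{(t-s)\Omega(t)}\,dt .
\]
The coefficients of the right-hand side are holomorphic and $O(T)$ on $\mathcal O$. By Cauchy's estimate, $a^\circ-a^*$ and $\partial a^\circ$ are both $O(T)$ on $\mathcal K$. Hence, for $T$ below some $T_0(a^*,\mathcal K)$, the map $a^\circ$ sends $\mathcal K$ into $\mathcal B$ and is a contraction on $\mathcal B$. Its fixed point is $a^*$, so all its orbits from $\mathcal K$ converge to $a^*$.

Since $J_a$ is non-singular, Lemma~\ref{lem:null} applies to the $a$-component of $\Phi$, which coincides with $a^\circ$ where $\det Z\ne0$. For each $j$, the initial values whose orbit first meets $\{\det Z=0\}$ at step $j$ thus form a null set. For every other initial value in $\mathcal K$, we have $\Phi^j(\theta_0)\to\theta^*$, so $\Phi^{j_0}(\theta_0)\in U$ for some $j_0$. By Lemma~\ref{lem:avg}, the first $j_0$ sample iterates converge in probability to those of $\Phi$. They are therefore stable, with $\theta_{j_0}\in U$, w.h.p. Statement~1 of Theorem~\ref{thm:main} now applies.
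\end{proof}

\subsection{An Estimator that is Efficient after Two Iterations}

The preceding proofs suggest two corrections. First, dividing the two filter identities in \eqref{eq:circ} recovers $\D_uG^*$, so the first SRIVC iterate already determines a consistent estimate. The resulting step amounts to a prefiltered DT IV estimate \cite{Soderstrom1983} followed by conversion to CT. Second, the interpolation error vanishes at $\theta^*$ if the output is interpolated by the model and only the residual is held.

\begin{definition}[Corrected SRIVC estimator]\label{def:corr}
Choose a ZOH or FOH for the output and an initial denominator $A_0$ in $\cA_T$.

\emph{First iteration.} Perform one SRIVC iteration \eqref{eq:Z} with numerator degree $n$, and call the result $(A',B')$. Form the polynomials
\[
\tilde A=A_{0,\dt}\,\D_y(A'/A_0),\qquad \tilde B=A_{0,\dt}\,\D_u(B'/A_0).
\]
Let $A_1$ have constant term one and zeros $T^{-1}\operatorname{Log}z$, where $z$ runs over the zeros of $\tilde A$ and $\operatorname{Log}$ is the principal logarithm. Solve $\D_u(\hat B/A_1)=\tilde B/\tilde A$ for $\hat B$, and obtain $B_1$ by deleting the terms of $\hat B$ of degree above $m$. This defines $\theta_1$.

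\emph{Later iterations.} Set $\theta_{j+1}=\theta_j+R^c_N(\theta_j)^{-1}g_N(\theta_j)$, where
\[
R_N^c=\avg\psi_k(\varphi^c_k)^\top,\qquad
\varphi^c_k=\psi_k-\Big[\big(\D_y\tfrac{p^n}{A}\big)\varepsilon_k,\dots,\big(\D_y\tfrac pA\big)\varepsilon_k,\,0,\dots,0\Big]^\top .
\]
This is the SRIVC iteration with the output reconstructed as the CT model output plus the held residual.
\end{definition}

\begin{thm}[Efficiency after two iterations]\label{thm:two}
Let Assumptions~\ref{A1}--\ref{A3} and the Nyquist condition hold, with any $m\le n$. For almost every initial denominator in $\cA_T$, the iterates of Definition~\ref{def:corr} are w.h.p.\ defined and converge to $\bar\theta^N$, and
\[
\theta_j-\bar\theta^N=O_p(N^{-j/2})\qquad\text{for each }j\ge1 .
\]
In particular, $\theta_2$ is efficient. Moreover, let $\hat\theta^N=\theta_2$ if $\theta_2$ is defined and $\|\theta_2\|\le N$, and let $\hat\theta^N=0$ otherwise. If the noise is Gaussian, then
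\begin{equation}\label{eq:mom}
N\,\mathbb E\big\{(\hat\theta^N-\theta^*)(\hat\theta^N-\theta^*)^\top\big\}\to P_{CR}.
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The assumptions remain valid when $m$ is replaced by $n$. By Lemma~\ref{lem:one}, for almost every $A_0$ and small $\Xi_N$, the pair $(A',B')$ lies within $C\Xi_N$ of $(A^\circ,B^\circ)$. At the latter point, $\tilde A=\alpha A^*_\dt$ and $\tilde B=\alpha B^*_\dt$, so the first iteration returns $\theta^*$ by the Nyquist condition.

The map $(A',B')\mapsto\theta_1$ is analytic near that point. Indeed, $A^*_\dt$ has no zeros on $(-\infty,0]$, and the coefficients of $A_1$ are symmetric analytic functions of the zeros of $\tilde A$. The linear system for $\hat B$ has analytic coefficients and is non-singular by Lemma~\ref{lem:disc}(iii). Together with Lemma~\ref{lem:root}, this gives $\|\theta_1-\bar\theta^N\|\le C\Xi_N$.

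At $\theta^*$ we have $\varepsilon_k=v_k$. By Lemma~\ref{lem:avg}, both $R^c_N(\theta^*)$ and $-\partial g_N(\theta^*)$ therefore lie within $C\Xi_N$ of $\avg\psi_k(\theta^*)\psi_k^\top(\theta^*)$, which tends to $\Gamma$. Hence, on a fixed ball around $\theta^*$ and for small $\Xi_N$, the matrices $R_N^c$ and $\partial g_N$ are uniformly Lipschitz, and $R_N^c$ has a uniformly bounded inverse. With $\delta^{(j)}=\theta_j-\bar\theta^N$, the identity $g_N(\bar\theta^N)=0$ yields
\[
\delta^{(j+1)}=R^c_N(\theta_j)^{-1}\Big[R^c_N(\theta_j)+\int_0^1\partial g_N(\bar\theta^N+t\delta^{(j)})\,dt\Big]\delta^{(j)} .
\]
Consequently $\|\delta^{(j+1)}\|\le C(\|\delta^{(j)}\|+\Xi_N)\|\delta^{(j)}\|$. By induction, for small $\Xi_N$ the iterates stay in the ball and
\[
\|\theta_j-\bar\theta^N\|\le(C\Xi_N)^j\qquad\text{for all }j\ge1 .
\]
This proves the convergence and the rate. Efficiency of $\theta_2$ follows from that of $\bar\theta^N$.

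For large $N$, we now have $\|\hat\theta^N-\theta^*\|\le C\Xi_N+2N\,\mathbf 1\{\Xi_N>c_0\}$. For Gaussian noise, Markov's inequality and Lemma~\ref{lem:avg} give
\[
N^2\,\mathbb E\|\hat\theta^N-\theta^*\|^4\le CN^2\,\mathbb E\,\Xi_N^4+CN^6\,\mathbb E\,\Xi_N^{12}=O(1).
\]
So $N\|\hat\theta^N-\theta^*\|^2$ is uniformly integrable, and convergence in distribution implies \eqref{eq:mom}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:two} requires no condition on $\rho$ or $R(\theta^*)$, so it covers the failures of SRIVC found above whenever the Nyquist condition holds. It also gives \eqref{eq:mom}, which is the second moment property used in \cite{PanEff} to define the asymptotic covariance. That property does not follow from a limit distribution alone.
\end{rem}

\section{Numerical Examples}\label{sec:ex}

The values in this section are evaluations of \eqref{eq:rho}, not Monte Carlo estimates.

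\subsection{Example 1: First order system}

The first simulation in \cite{PanEff} uses $G^*=10/(0.1p+1)$, $T=0.01$ and a ZOH input, so $\lambda T=-0.1$. Here $\rho\approx0.049$ for a ZOH on the output and $\rho\approx8.3\times10^{-4}$ for an FOH. At $N=2\times10^5$, the leading-order iteration counts $c^*\log N$ are about $2.0$ and $0.9$. The example thus lies well inside the efficient region.

\subsection{Example 2: Second order system}

Let $n=2$ and $m=1$, with a ZOH input and poles given by $\lambda T=-0.1\pm i\omega$. Every row of the table satisfies the Nyquist condition.
\begin{center}
\begin{tabular}{c|ccc}
$\omega$ & $\rho$, ZOH output & $\rho$, FOH output & $\rho$, impulse hold\\ \hline
$1.5$ & $0.763$ & $0.211$ & $0$\\
$2.5$ & $1.354$ & $0.736$ & $0$\\
$3.0$ & $1.711$ & $1.261$ & $0$
\end{tabular}
\end{center}
At $\omega=2.5$, the same data give an efficient estimate with an FOH and a nearby start, but almost no start gives a consistent limit with a ZOH. At $\omega=3$, both usual holds fail. As the damping tends to zero, the efficiency condition becomes $\sin\omega/\omega>1/2$ for the ZOH and $(\sin(\omega/2)/(\omega/2))^2>1/2$ for the FOH. The thresholds are $\omega\approx1.895$ and $\omega\approx2.783$, or about $60\%$ and $89\%$ of the Nyquist frequency.

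\section{Conclusion}\label{sec:con}

We have replaced the convergence and consistency hypotheses of the SRIVC efficiency theorem by a spectral condition, and found the leading-order number of iterations that efficiency requires. Under Assumptions~\ref{A1}--\ref{A4} and a non-singular limiting normal matrix, the condition decides the local behaviour in every case except $\rho=1$. For a full numerator, it says that the output hold must have real part above one half at every pole. For other models it can fail even under arbitrarily fast sampling. Under the Nyquist condition, correcting the reconstruction of the output gives an efficient estimate after two iterations, for any relative degree and almost every stable initial filter in the Nyquist band.

\section*{Appendix}

For a real polynomial $P$ with zeros $\mu_i$, listed with multiplicity, let $P_\dt(z)=\prod_i(z-e^{\mu_iT})$. Let $V(P)$ be the space of real rational functions $Q/P$ with $\deg Q\le\deg P$.

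\begin{lem}[Discretisation]\label{lem:disc}
Let $h$ be a hold with transfer function $H$.
\begin{enumerate}
\item[(i)] $\D_h$ maps $V(P)$ linearly into $V(P_\dt)$ and fixes constants. For the ZOH, $(\D_hF)(\infty)=F(\infty)$.
\item[(ii)] If $P$ is alias-free and $F\in V(P)$, then $(\D_hF)(e^{sT})-H(s)F(s)$ is analytic at every zero of $P$.
\item[(iii)] If, in addition, $H$ does not vanish at any zero of $P$, then $\D_h:V(P)\to V(P_\dt)$ is a bijection.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Write $F=F(\infty)+\mathbf c^\top(pI-\mathbf P)^{-1}\mathbf b$, where $\mathbf P$ is the companion matrix of $P$. Since $kT-\tau>0$ for $k\ge1$, summing \eqref{eq:D} gives
\begin{equation}\label{eq:ss}
(\D_hF)(z)=F(\infty)+T\!\int\! f(-\tau)h(d\tau)+T\mathbf c^\top H(\mathbf P)e^{\mathbf PT}(zI-e^{\mathbf PT})^{-1}\mathbf b .
\end{equation}
The integral vanishes for the ZOH, and (i) follows.

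For (ii), partial fractions reduce the claim to $F=(p-\mu)^{-l}$. If $l=1$, the difference in (ii) equals
\[
\kappa(\mu)+H(\mu)\Big[\frac{T}{e^{(s-\mu)T}-1}-\frac1{s-\mu}\Big]-\frac{H(s)-H(\mu)}{s-\mu},
\]
where $\kappa$ is entire. This is jointly analytic in $(s,\mu)$ unless $(s-\mu)T$ is a non-zero multiple of $2\pi i$, which cannot occur for two zeros of $P$. Differentiating with respect to $\mu$ gives the case $l>1$.

For (iii), suppose that $\D_hF=0$. By (ii), $F$ has no poles, so it is constant and therefore zero. The two spaces have the same dimension.
\end{proof}

\begin{lem}[Sample averages]\label{lem:avg}
Let Assumptions~\ref{A2} and~\ref{A3} hold. For $0<\gamma<1$, put
\[
\Xi_N=\sum_{l,l'\ge0}\gamma^{l+l'}\Big|\avg u_{k-l}v_{k-l'}\Big| .
\]
Then $\mathbb E\,\Xi_N=O(N^{-1/2})$, and for Gaussian noise $\mathbb E\,\Xi_N^q=O(N^{-q/2})$ for every $q\ge1$. Uniformly over causal DT filters $F,G$ whose impulse responses are bounded by a fixed multiple of $\gamma^l$,
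\[
\avg(Fu)_k(Gu)_k\to\int F(e^{i\omega})G(e^{-i\omega})\nu(d\omega),\qquad
\Big|\avg(Fu)_k(Gv)_k\Big|\le C\Xi_N,
\]
and $\max_{k\le N}|(Fu)_k|=o(\sqrt N)$.

Consequently, if $\theta^*\in\Theta$, then on any compact subset of $\Theta$ and for $\gamma$ close enough to one, each of $R_N,R^c_N,Z_N,g_N$ lies within $C\Xi_N$ of a deterministic function that converges uniformly to a real analytic limit. The same holds for their derivatives of any fixed order.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The averages $s_N=\avg u_k^2$ converge. Hence $u_N^2/N\to0$ and $\max_{k\le N}|u_k|=o(\sqrt N)$, and this bound passes to $Fu$. Each average $\avg u_{k-l}u_{k-l'}$ is bounded by $s_N$ and converges by Assumption~\ref{A2}. Expanding both filters and applying dominated convergence proves the uniform limit. The same expansion gives the bound by $C\Xi_N$.

The average $\avg u_{k-l}e_{k-l'}$ has mean zero and variance at most $\sigma^2s_N/N$, and it is Gaussian if the noise is. The corresponding average with $w$ is at most $\|w\|_1\max_{k\le N}|u_k|/N$. Minkowski's inequality gives the moment bounds.

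On a compact subset of $\Theta$, the poles of all the DT filters involved, and of their parameter derivatives, lie in a disc of radius smaller than some $\gamma<1$. Cauchy's estimate on $|z|=\gamma$ gives the required bound on the impulse responses. The instruments do not contain $v$, so only the two types of average above occur. Finally, by \eqref{eq:ss}, the filters extend holomorphically in $\theta$ to a complex neighbourhood of each point of $\Theta$, uniformly for $|z|=1$. Integration with respect to $\nu$ preserves this property.
\end{proof}

The next lemma is a standard nonlinear least squares argument. Its limit law is the one found in \cite{PanEff} for the converging point.

\begin{lem}[The efficient fixed point]\label{lem:root}
Under Assumptions~\ref{A1}--\ref{A4}, $\Gamma$ is positive definite. There is a closed ball in $\Theta$, centred at $\theta^*$, in which $g_N$ has exactly one zero $\bar\theta^N$ for small $\Xi_N$. This zero satisfies $\|\bar\theta^N-\theta^*\|\le C\Xi_N$ and is efficient.
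\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
For $\delta\ne0$, \eqref{eq:syl} and Lemma~\ref{lem:disc}(iii) show that the filter $L_\psi(\delta)$ in \eqref{eq:L} is a non-zero element of $V((A^*_\dt)^2)$. It has at most $2n$ zeros on the unit circle, so $\delta^\top\Gamma\delta=\int|L_\psi(\delta)|^2d\nu>0$.

Since $\varepsilon_k(\theta^*)=v_k$, Lemma~\ref{lem:avg} gives $\|g_N(\theta^*)\|\le C\Xi_N$ and $\partial g(\theta^*)=-\Gamma$. Choose the ball such that $\|I+\Gamma^{-1}\partial g\|\le1/4$ on it. For small $\Xi_N$, the map $\theta\mapsto\theta+\Gamma^{-1}g_N(\theta)$ is then a contraction of the ball into itself with factor $1/2$. This gives existence, uniqueness and the bound.

Integrating $\partial g_N$ from $\theta^*$ to $\bar\theta^N$, we obtain
\[
(\Gamma+o_p(1))\sqrt N(\bar\theta^N-\theta^*)=\frac1{\sqrt N}\sum_{k=1}^N\psi_k(\theta^*)(e_k+w_k).
\]
Because $\max_{k\le N}\|\psi_k\|=o(\sqrt N)$, the contribution of $w$ tends to zero, and the weighted sum of the $e_k$ satisfies Lindeberg's condition. The right-hand side thus converges in distribution to $\mathcal N(0,\sigma^2\Gamma)$.
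\end{proof}

\begin{lem}[Preimages of null sets]\label{lem:null}
Let $F=P/Q$, where $P:\cA\to\mathbb R^n$ and $Q:\cA\to\mathbb R$ are real analytic. Suppose that $Q\ne0$ and $\det\partial F\ne0$ at some point. Then $\{Q=0\}$ is null, and the preimage under $F$ of every null set is null. Preimages of null sets under the reflection of unstable poles are also null.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
The functions $Q$ and $Q^{2n}\det\partial F$ are analytic and not identically zero on the connected set $\cA$, so their zero sets are null. The complement is covered by countably many open sets on which $F$ is a diffeomorphism, and the claim follows. Likewise, reflection is a local diffeomorphism wherever $A$ has degree $n$ and $A(s)A(-s)$ has simple zeros, and the remaining coefficient vectors form a null set.
\end{proof}

\end{document}
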